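# Lower Bounds for Mistake-Driven Mutual Concept Learning in Large Open Populations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Gasser proposed mutual online concept learning as a basis for open multi-agent systems. Their algorithm is *mistake-driven*, and their convergence theorem concerns a fixed population. This paper shows how far such a guarantee can be extended when agents are slowly replaced. We study the large-population limit of randomly matched agents, each of whom holds one of $K$ concepts and learns only whether a partner's concept agrees with its own. Our bounds cover every mistake-driven algorithm that treats the concepts symmetrically, with any amount of memory.

For $K\ge3$, the only steady state is agreement at chance level, however slow the turnover. For $K=2$ the same holds if lifetimes have a non-increasing density. This condition is sharp: for every other density, some algorithm has a nearly unanimous steady state once turnover is slow enough.

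We also bound populations that never settle. For $K\ge7$, the share of every concept has lower limit at most $3/K$. For $K=2$ and exponential lifetimes of mean $1/\delta\ge1000$, the error repeatedly exceeds $0.95\,\delta^{1/3}$. Agents that also learn from correct rounds can keep it at $O(\delta)$.

**Categories and Subject Descriptors**

I.2.11 [**Distributed Artificial Intelligence**]: Multiagent systems; I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Mutual learning, Open systems, Mistake-driven algorithms, Lower bounds, Language evolution

## 1. INTRODUCTION

A community that designs its own concepts must pass them on to new members. Wang and Gasser [10] addressed the design problem with *mutual online concept learning* (MOCL), in which every agent both teaches and learns. They proved that, under margin conditions, a fixed population running their mutual perceptron algorithm makes finitely many mistakes. They remarked that a new member might upset the resulting agreement, and they proposed extending the method to vocabularies.

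Their approach has three features:

1. No concept is agreed in advance, so a newcomer has no reason to favor any particular one.
2. The feedback in a round says whether the learner was right or wrong.
3. Agents change only after a mistake.

For a single learner with a fixed target, the third feature costs nothing in the mistake-bound model [8]. We show that it is costly in an open population. A newcomer should learn what the majority believes, and the evidence lies in how often it is right. A mistake-driven agent discards this evidence. Popular concepts still have one advantage, since their holders make mistakes less often and therefore keep them longer.

Can an algorithm with enough memory turn this advantage into a lasting convention? For large populations with the three features above, we determine when it can do so in a steady state (Theorems 2 and 3). We then limit what it can achieve without a steady state (Theorems 4 and 5).

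## 2. FRAMEWORK OF OPEN MUTUAL LEARNING

The system has $N$ places, each occupied by one agent. It has the following elements.

**Concept**

Each agent has an internal state, taken from an arbitrary space. The state determines which of the concepts $1,\dots,K$ the agent holds, where $K\ge2$.

**Interaction**

Each pair of agents plays a round at rate $1/(N-1)$, and a fair coin chooses the teacher. If their concepts differ, the round is a *mistake* for both. They learn nothing else about each other.

**Adaptation**

An algorithm is *mistake-driven* if the state changes only after a mistake. The update may use private randomness and the agent's role.

Every mistake gives the same feedback, and roles are fair coins. We can therefore draw an agent's successive concepts at its birth. We call this sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ the agent's *script*: the agent holds $\sigma_n$ after $n-1$ mistakes. The algorithm matters only through the law of the script.

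**Neutrality**

An algorithm is *neutral* if it treats the concepts symmetrically. For a mistake-driven algorithm we need only that the law of the script is invariant under permutations of the concepts.

**Turnover**

Replacements at different places form independent stationary renewal processes. Lifetimes are positive, have mean $1/\delta$, and are independent of the game. We write $\phi(u)$ for the probability that a lifetime exceeds $u$. The agents present at time 0 are *founders*, and the rest are *newcomers*. The algorithm may depend on $\delta$ and $\phi$.

### 2.1 Large populations

Let $p_k(t)$ be the share of concept $k$ at time $t$. In the environment $p$, an agent holding $k$ makes mistakes at rate $1-p_k(t)$. Let $P_s(k,t)$ be the probability that an agent born at time $s$ holds $k$ at time $t$, ignoring its death. Put

$$\tilde p_k(t)=\delta\int_0^t\phi(t-s)P_s(k,t)\,ds,\qquad m(t)=\delta\int_t^\infty\phi(u)\,du .$$

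These are the share of newcomers holding $k$ and the share of surviving founders. They satisfy $\sum_k\tilde p_k=1-m$ and $m(t)\to0$.

*Definition 1.* A *trajectory* is a continuous family of probability vectors $p(t)$, $t\ge0$, with $p_k(t)\ge\tilde p_k(t)$ for all $k$ and $t$. Its *error* is $1-\sum_kp_k(t)^2$, the probability that a round is a mistake.

The definition leaves the behavior of the founders unrestricted. It implies $p_k-\tilde p_k\le m$, and any time shift $p(t_0+\cdot)$ of a trajectory is again a trajectory. Counting only the newcomers that have not yet played gives, for a neutral algorithm,

$$p_k(t)\ge\frac\delta K\int_0^t\phi(u)e^{-u}\,du. \tag{1}$$

*Definition 2.* A *steady state* is a constant trajectory.

If a trajectory converges to $p^*$, then $p^*$ is a steady state. Indeed, for each age $u$, the probability $P_{t-u}(k,t)$ converges to its value in the environment $p^*$, and dominated convergence applies.

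The following standard argument (see [6]) connects trajectories with finite systems.

**Lemma 1.** *Let the founders' states be i.i.d. There is a trajectory $p$ such that, for every fixed $t$, the shares in the $N$-agent system converge in probability to $p(t)$ as $N\to\infty$. The convergence is uniform over algorithms.*

*Proof.* Trace a place backward from time $t$. Whenever a traced place plays a round, trace its partner backward from that moment as well. The number of traced places is dominated by a Yule process of rate 1. Hence the tracings from two given places converge in total variation to two independent Yule trees, at a speed depending only on $t$.

Let $p_k(t)$ be the probability that the root holds $k$ when the game is played on such a tree. The empirical share has mean tending to $p_k(t)$ and variance tending to 0. On the tree, a partner met at time $u$ is independent of the root's past and has concept law $p(u)$. So the root is a newcomer holding $k$ with probability $\tilde p_k(t)$. Finally, $p$ is continuous because rounds and replacements occur at total rate $1+\delta$. □

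### 2.2 Comments

**Closely related work**

The closest work is [10]. In one dimension its algorithm is a relative of interval consensus [4], which also concerns a fixed population. Other rules that react to failure include win-stay, lose-shift and its variants, studied in language learning [9] and in signaling experiments [5].

Memory is known to favor agreement in voter models with latency [7], and with aging even in the presence of noise [1]. Those agents use elapsed time, so they are not mistake-driven. Becchetti et al. [2] prove lower bounds for a whole class of opinion dynamics, but for memoryless agents in a fixed population. We know of no earlier lower bound for mistake-driven agents with unrestricted memory under turnover.

**Methods**

We compare an agent with *twins* that follow relabeled copies of its script. Lemmas 3 and 5 adapt the area argument behind Young's inequality for a function and its inverse. Theorem 3 uses the converse of the Hermite–Hadamard inequality.

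### 2.3 Two example scenarios

**The mutual concept learning game**

Take the game of [10] with instances $x=\pm1$ and the two concepts $\mathrm{sgn}(wx)$, $w\ne0$. The teacher picks a random label and sends the instance consistent with it. That instance is a fair coin, which can be absorbed into the script. A mistake occurs exactly when the concepts differ. This is our framework with $K=2$.

**Vocabulary**

Let there be $K$ words for one meaning. Two agents succeed if they attach the same word to it, and they observe only success or failure. This is the lexicon scenario of [10] with right/wrong feedback.

## 3. THE MUTUAL PERCEPTRON IN AN OPEN POPULATION

We begin with the algorithm of [10]. In the first scenario, both parties to a mistake apply $w\leftarrow w-\lambda\,\mathrm{sgn}(w)$. Suppose that all agents use this rule. Suppose also that initial weights have finite mean and avoid $\lambda\mathbb Z$, and that newcomers' weights are symmetric about 0. A standard monotone coupling shows that any convention is forgotten.

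**Theorem 1.** *With exponential lifetimes, the large-population shares of the two concepts satisfy*

$$|p_+(t)-p_-(t)|\le\bigl(1+2E|w(0)|/\lambda\bigr)e^{-\delta t},$$

*where $w(0)$ is a founder's weight.*

*Proof.* Follow $z=\lfloor w/\lambda\rfloor+\frac12$ at one place. It steps down at rate $p_-$ when positive, steps up at rate $p_+$ when negative, and is reset to a symmetric law at rate $\delta$. Couple it with a copy $z'$ of $-z$. The two are reset together to the same value. When their signs agree they step together as often as possible, and otherwise they step independently.

Put $u=P(z>0>z')$, $v=P(z<0<z')$ and $d=p_+-p_-=u-v$. Steps change $E|z-z'|$ at rate at most

$$|d|(1-u-v)-2p_-u-2p_+v=(1+|d|)\,(|d|-u-v)\le0 .$$

Resets reduce it at relative rate $\delta$. Therefore $|d|\le E|z-z'|\le2E|z(0)|e^{-\delta t}$. □

Changing the learning rate does not prevent the loss. We now consider changing the whole algorithm.

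## 4. LOWER BOUNDS FOR ALL MISTAKE-DRIVEN ALGORITHMS

In Sections 4.1–4.4, every algorithm is neutral and mistake-driven.

### 4.1 Steady states

Fix a constant environment $p$ with positive entries. By (1), every steady state has this form. Let $T_k$ be the expected time for which an agent holds $k$ during its life. Then $F_k=(1-p_k)T_k$ is the expected number of mistakes it makes while holding $k$.

Letting $t\to\infty$ in Definition 1 shows that $p$ is steady exactly when $p_k=\delta T_k$ for all $k$, that is, when

$$\delta F_k=p_k(1-p_k)\quad\text{for all }k. \tag{2}$$

For $K=2$ this is equivalent to $F_1=F_2$, because $T_1+T_2=1/\delta$.

Suppose $p_1>p_2$, and write

$$\alpha=\frac1{1-p_1},\qquad\beta=\frac1{1-p_2},\qquad\rho=\frac\beta\alpha<1 .$$

Represent the entries of a script as consecutive segments with independent exponential lengths of mean 1. An agent holding $k$ crosses its current segment at speed $1-p_k$. Then $F_k$ is also the expected length it covers while holding $k$.

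*Definition 3.* The *twins* $X$ and $X'$ share their segment lengths and their lifetime. Agent $X$ follows $\sigma$, and $X'$ follows $\sigma$ with concepts 1 and 2 exchanged. A *$k$-segment* is one on which $\sigma$ equals $k$.

By neutrality, each twin is distributed as an ordinary agent. The first lemma holds for all lifetime distributions.

**Lemma 2.** $F_1<(2-\rho)F_2$.

*Proof.* At death, let $X$ have covered length $a$ of 1-segments and length $b$ of 2-segments. Define $a'$ and $b'$ likewise for $X'$. Then $2F_1=E(a+b')$ and $2F_2=E(a'+b)$.

Suppose $X'$ is at least as far along the script as $X$. Then $a'\ge a$, and $X'$ has spent at least as much time on concepts other than 1 and 2. Their ages are equal, so $\beta a'+\alpha b'\le\alpha a+\beta b$. Hence

$$a+b'\le2a-\rho a'+\rho b\le(2-\rho)(a'+b).$$

If $X$ is ahead, exchange $(a,b)$ with $(b',a')$ to get the same bound. With positive probability, $\sigma_1=1$ and both twins die in the first segment. In that case $b=b'=0$ and $a=\rho a'>0$, so the bound is strict. Taking expectations proves the lemma. □

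Lifetimes have a non-increasing density exactly when $\phi$ is convex. Exponential lifetimes are the main example. For two concepts, convexity removes the factor $2-\rho$.

**Lemma 3.** *If $K=2$ and $\phi$ is convex, then $F_1<F_2$.*

*Proof.* Let $S(u)$ be the length of 1-segments minus the length of 2-segments in the first $u$ units of the script. Put $\kappa=(\alpha+\beta)/2$ and $\omega=(\alpha-\beta)/2$. The twins reach the point $u$ at ages $\kappa u+\omega S(u)$ and $\kappa u-\omega S(u)$. Therefore

$$2(F_2-F_1)=E\int_0^\infty\bigl[\phi(\kappa u-\omega S)-\phi(\kappa u+\omega S)\bigr]\,dS=E\int_0^\infty g(u,|S|)\,d|S|,$$

where $g(u,s)=\phi(\kappa u-\omega s)-\phi(\kappa u+\omega s)$ for $0\le s\le u$. The integrals converge absolutely, since $0\le g(u,s)\le\phi(\beta u)$. By convexity, $g$ is non-increasing in $u$.

For almost every level $s>0$, the function $|S|$ crosses $s$ at points $u_1<u_2<\cdots$, alternately upward and downward. The last integral thus equals

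$$\int_0^\infty\bigl[g(u_1,s)-g(u_2,s)+g(u_3,s)-\cdots\bigr]\,ds,$$

and every bracket is nonnegative.

For strictness, note that $\int_0^\infty g(s,s)\,ds=(1/\beta-1/\alpha)/\delta>0$. Since $g(\ell,s)\le\phi(\beta\ell)\to0$, we can choose $s_0<\ell$ with $\int_0^{s_0}[g(s,s)-g(\ell,s)]\,ds>0$. With positive probability the first segment is longer than $\ell$. On that event, the bracket at each level $s<s_0$ is at least $g(s,s)-g(\ell,s)$. □

We can now identify the steady states.

**Theorem 2.** *Suppose that $K\ge3$, or that $K=2$ and lifetimes have a non-increasing density. For every neutral mistake-driven algorithm and every $\delta>0$, the only steady state is $p_k=1/K$ for all $k$. In particular, the error of every convergent trajectory tends to the chance level $1-1/K$.*

*Proof.* The uniform vector is steady by neutrality. Suppose another vector is steady. Let concept 1 have the largest share and concept 2 the smallest.

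If $K=2$, then (2) gives $F_1=F_2$, contradicting Lemma 3.

If $K\ge3$, then (2) and Lemma 2 give $p_1(1-p_1)<p_2(1-2p_2+p_1)$. This rearranges to

$$(p_1-p_2)(1-p_1-2p_2)<0 .$$

Hence $p_1+2p_2>1$, which is impossible because $p_2\le p_3$. □

### 4.2 Analysis of the lifetime condition

Is the condition on the density needed when $K=2$? The next example shows that it cannot be weakened. We fix the shape of the lifetime distribution and slow the turnover.

**Theorem 3.** *Let $K=2$, and let lifetimes be distributed as $L/\delta$, where $L$ has mean 1 and a continuous survival function $\psi$ that is not convex. There are a neutral mistake-driven algorithm and a constant $M$ such that, for all sufficiently small $\delta$, there is a steady state with $p_2\le M\delta$.*

*Proof.* Since $\psi$ is continuous and not convex, there is an interval $(x,y)$ on which it lies strictly above the chord joining its values at $x$ and $y$. Integration by parts gives

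$$\Lambda:=E\Bigl[\Bigl(L-\frac{x+y}2\Bigr)\mathbf 1_{x<L<y}\Bigr]=\int_x^y\psi-\frac{y-x}2\bigl(\psi(x)+\psi(y)\bigr)>0 .$$

For large $M$, put $A=\lfloor xM\rfloor$ and $H=\lfloor(y-x)M\rfloor$. A fair coin chooses between the script

$$(1\,2)^A\;1^H\;2^H\;(1\,2)^\infty$$

and its mirror image. Take $p_2=v\delta$. An agent's *balance* is its number of mistakes with concept 1 minus its number with concept 2. The balance is at most $H$ in absolute value, and its mean at death is $F_1-F_2$.

Let $\delta\to0$ with $M$ and $v$ fixed. Each entry played with concept 2 takes negligible time on the scale $1/\delta$. In the limit, the agent dies holding concept 1, after $G$ mistakes with that concept. Given $L$, the variable $G$ is Poisson with mean $vL$.

If $A\le G<A+H$, the two scripts give balances $G-A$ and $G-A-H$. Otherwise they give $0$ and $-1$. Thus $F_1-F_2\to E\,B(G)$, where

$$B(G)=\begin{cases}G-A-H/2&\text{if }A\le G<A+H,\\-1/2&\text{otherwise.}\end{cases}$$

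Take $v=M$ and let $M\to\infty$. Then $G/M\to L$ in probability, so $E\,B(G)/M\to\Lambda$. Fix an $M$ for which this expectation is positive. For small $v>0$ it is negative, because $B(0)<0$.

Consequently, for all small $\delta$, the continuous function $v\mapsto F_1-F_2$ has a zero in $(0,M)$. That zero is a steady state. □

So a steady binary convention requires some later ages of departure to be more likely than some earlier ones. With three or more concepts, no lifetime distribution helps.

### 4.3 Collapse of a vocabulary

Theorem 2 leaves open whether one word could stay dominant while its share fluctuates. We now bound this possibility, using $K$ twins.

Generate an agent's rounds by a Poisson process of rate 1, with independent marks $U$ uniform on $[0,1]$. An agent holding $k$ makes a mistake when $U<1-p_k(t)$. Divide the time axis into *low* and *high* times in any fixed measurable way.

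**Lemma 4.** *Let $K\ge3$. Observe a newcomer until its death or a fixed time $T$, whichever comes first. Let $a$ count its mistakes with concept 1, and $h$ its mistakes at high times. Let $G$ count its rounds with $U<1-p_1(t)$, and $R$ its rounds at low times. Then*

$$3K\,Ea\le3\,EG+3\,ER+K\,Eh .$$

*Proof.* For $j=1,\dots,K$, let twin $j$ follow the cyclic relabeling of $\sigma$ that sends $j$ to 1. All twins share their rounds, marks and lifetime. Let $a_j$ and $h_j$ be the counts for twin $j$, and let $n_j$ be its total number of mistakes. Then $a_j\le G$ and $n_j\le R+h_j$.

The number $a_j$ counts the occurrences of $j$ among the first $n_j$ entries of $\sigma$. Different twins therefore count different entries. Remove the $r$ twins with the largest $n_j$. All entries counted by the remaining twins lie in the longest remaining prefix, so that prefix has length at least $\sum_ja_j-rG$.

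Adding these inequalities for $r=0,1,2$ gives

$$3\sum_ja_j-3G\le3R+\sum_jh_j .$$

Take expectations and use neutrality. □

**Theorem 4.** *For every neutral mistake-driven algorithm, lifetime distribution, trajectory and concept $k$,*

$$\liminf_{t\to\infty}p_k(t)\le\frac{K+3}{2K}\quad\text{if }K\ge4,\qquad\qquad\liminf_{t\to\infty}p_k(t)\le\frac3K\quad\text{if }K\ge7 .$$

*Proof.* Take $k=1$. Call a time low if $K(1-p_1^2)\ge3$, and high otherwise. Integrate Lemma 4 over birth times $s\in[0,T]$ with weight $\delta\,ds$. Since $\sum_k\tilde p_k(1-p_k)\le1-p_1^2$, we obtain

$$3K\int_0^T\tilde p_1(1-p_1)\,dt\le\int_0^T\Bigl[3(1-p_1)+\min\{3,\,K(1-p_1^2)\}\Bigr]dt .$$

Using $\tilde p_1\ge p_1-m$, this becomes

$$\int_0^T(1-p_1)f(p_1)\,dt\le3K\int_0^Tm\,dt=o(T), \tag{3}$$

where

$$f(x)=\max\Bigl\{3(Kx-1)-\frac3{1-x},\;2Kx-K-3\Bigr\}.$$

The second expression is positive for $x>x_K=(K+3)/(2K)$. The first is concave. It is positive at $3/K$ when $K>6$, and at $x_K$ when $K^2-6K-3>0$. For $K\ge7$ it is therefore positive throughout $[3/K,x_K]$.

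If either claim failed, $f(p_1(t))$ would eventually exceed a positive constant. By (1), so would $1-p_1(t)$. This contradicts (3). □

The uniform steady state shows that the bound $3/K$ is within a factor 3 of the best possible.

### 4.4 Two concepts without a steady state

We now call the concepts $+$ and $-$, and assume exponential lifetimes with $\delta\le10^{-3}$. Put

$$q=p_-,\qquad\eta=\tfrac12\delta^{1/3}\le0.05,\qquad\mu=\delta/2 .$$

Ignoring death, the expected balance at time $t$ of an agent born at time $s$ is

$$S_s(t)=\int_s^t\bigl[q(u)P_s(+,u)-(1-q(u))P_s(-,u)\bigr]du .$$

Every mistake involves one agent of each kind, so the mean balance of the population stays near zero. The next lemma shows that, if $q$ remains small, every cohort has a negative balance on a suitable average, up to a correction for its dissenters.

**Lemma 5.** *If $q\le\eta$ on $[s,T]$, then*

$$\int_s^Te^{-\mu(t-s)}q(t)\bigl[2S_s(t)+0.7-2P_s(-,t)\bigr]dt\le0 .$$

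*Proof.* Draw the script as a lattice path, with a horizontal step for $+$ and a vertical step for $-$. Let $X$ follow the script and $X'$ its mirror image, both born at time $s$. Their positions on the path are $(a,b)$ and $(a',b')$. Let $I$ and $I'$ indicate that they hold $+$.

The twins share a Poisson process of *ticks* of rate $q$. At a tick, each twin holding $+$ takes a step. A twin holding $-$ steps at rate $1-q$ on its own clock. Thus ticks carry the horizontal steps of $X$ and the vertical steps of $X'$. We say that $X$ *owns* the horizontal steps and $X'$ the vertical ones.

Write

$$x=b'-b,\qquad y=a-a',\qquad z=Ix_++I'y_+ ,$$

where $x_+=\max(x,0)$. At most one of $x$ and $y$ is positive, since both twins are on the same path. Also $E(x+y)=2S_s(t)$.

For a process $W$, put $\langle W\rangle=\int_s^Te^{-\mu(t-s)}EW(t)\,dt$. If $W\ge0$ and $W(s)=0$, integration by parts gives

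$$\int_s^Te^{-\mu(t-s)}\frac d{dt}EW\,dt\ge\mu\langle W\rangle\ge0. \tag{4}$$

All processes below are bounded by quadratics in Poisson variables, so these operations are justified.

*Step 1: counting inversions.* Call a pair consisting of a horizontal and a vertical step *open* if the later one on the path has been taken by its owner and the earlier one has not been taken by its owner. The number of open pairs is

$$\Phi=\sum_{\text{horizontal steps taken by }X}(\text{height})+\sum_{\text{vertical steps taken by }X'}(\text{abscissa})-ab' .$$

Indeed, the sums count the pairs whose later step has been taken by its owner, and $ab'$ counts those in which both have. The number $\Phi$ changes only at ticks, by

$$Ib+I'a'-\bigl[(a+I)(b'+I')-ab'\bigr]=-Ix-I'y-II' .$$

Applying (4) to $\Phi$ gives

$$\langle q(x+y+II')\rangle\le-\mu\langle\Phi\rangle+\eta\bigl\langle(1-I)x_++(1-I')y_+\bigr\rangle. \tag{5}$$

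*Step 2: time spent catching up.* Let $\Gamma=x_+(x_++1)/2$. A tick increases $\Gamma$ by at most $1+x_+$. A vertical step of $X$ decreases it by $x_+$, and nothing else changes it. Hence

$$\frac d{dt}E\Gamma\le q\,E(1+Ix_+)-(1-2q)\,E[(1-I)x_+] .$$

The same holds with $y$ and $I'$ in place of $x$ and $I$. By (4),

$$(1-2\eta)\bigl\langle(1-I)x_++(1-I')y_+\bigr\rangle\le\langle q(2+z)\rangle. \tag{6}$$

*Step 3: large lags leave old inversions.* Consider a tick just before which $I=1$ and $x>0$. The step that $X$ takes closes $x$ open pairs, whose vertical steps were taken by $X'$ at $x$ distinct earlier ticks. These pairs have been counted in $\Phi$ just before at least $1,2,\dots,x$ ticks respectively, including the present one. The total is at least $x^2/2$. The case $I'=1$, $y>0$ is symmetric.

Each pair closes at most once, and earlier ticks have larger weight $e^{-\mu(t-s)}$. Summing over ticks and taking expectations gives

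$$\tfrac12\langle qz^2\rangle\le\langle q\Phi\rangle\le\eta\langle\Phi\rangle. \tag{7}$$

*Step 4: combining the bounds.* Put $\theta=\eta/(1-2\eta)$. By (5)–(7),

$$\langle q(x+y+II')\rangle\le\Bigl\langle q\Bigl(2\theta+\theta z-\frac\mu{2\eta}z^2\Bigr)\Bigr\rangle\le\Bigl(2\theta+\frac{\theta^2\eta}{2\mu}\Bigr)\langle q\rangle .$$

Here $2\theta\le1/9$ and $\theta^2\eta/(2\mu)=1/\bigl(8(1-2\eta)^2\bigr)<0.16$. The last factor is therefore below $0.3$. Since $E(II')\ge1-2P_s(-,t)$, the lemma follows. □

**Theorem 5.** *Let $K=2$, and let lifetimes be exponential with $\delta\le10^{-3}$. For every trajectory of a neutral mistake-driven algorithm, every interval of length $T=4\delta^{-1}\ln(1/\delta)$ contains a time at which both shares exceed $\frac12\delta^{1/3}$. At that time the error exceeds $0.95\,\delta^{1/3}$.*

*Proof.* Otherwise, by continuity, one concept has share at most $\eta$ throughout the interval. After a time shift and a relabeling, $q\le\eta$ on $[0,T]$.

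Let $\bar S(t)=\delta\int_0^te^{-\delta(t-s)}S_s(t)\,ds$. We have $\tilde p_+(u)\ge1-q(u)-e^{-\delta u}$ and $\tilde p_-\le q$. Exchanging integrals gives

$$\bar S(t)=\int_0^te^{-\delta(t-u)}\bigl[q\tilde p_+-(1-q)\tilde p_-\bigr](u)\,du\ge-\eta te^{-\delta t}. \tag{8}$$

Multiply Lemma 5 by $\delta e^{\mu s}$ and integrate over $s\in[0,T]$. Since $\delta=2\mu$, the result is

$$\int_0^Te^{\mu t}q(t)\bigl[2\bar S(t)+0.7(1-e^{-\delta t})-2\tilde p_-(t)\bigr]dt\le0 .$$

By (8) and $2\tilde p_-\le0.1$,

$$0.6\int_0^Te^{\mu t}q\,dt\le\eta\int_0^\infty e^{-\mu t}(2\eta t+0.7)\,dt=2\delta^{-4/3}+0.7\delta^{-2/3}<3\delta^{-4/3}.$$

On the other hand, (1) gives $q(t)\ge\delta/4$ for $t\ge1$. The left side is therefore at least $0.3(\delta^{-2}-e^\mu)$, which exceeds $29\,\delta^{-4/3}$. This is a contradiction.

When both shares exceed $\eta$, the error exceeds $2\eta(1-\eta)\ge0.95\,\delta^{1/3}$. □

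### 4.5 Discussion

The lower bounds disappear if agents may learn from correct rounds. The following algorithm uses the familiar majority-of-three rule [3]. A newcomer tries a fresh uniformly random concept in each round until it has been correct three times. It then adopts, for life, a concept that occurred most often in those three rounds, breaking ties at random.

**Theorem 6.** *Let $\delta<1/(36K)$, and let the founders hold concept 1 for life. Under this algorithm, the large-population shares satisfy $1-p_1(t)\le6K\delta$ for all $t$ and every lifetime distribution.*

*Proof.* An undecided agent is correct at rate $1/K$, so the undecided share is at most $3K\delta$. A correct round at time $u$ gives an independent sample from $p(u)$. If the bound holds up to time $t$, the share that has adopted a concept other than 1 is at most $3(6K\delta)^2<3K\delta$. The bound is then strict at time $t$, and by continuity it never fails. □

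For $K=2$, a mistake reveals the partner's concept just as a correct round does. An undecided agent could answer by a fair coin and record only its mistakes, with the same guarantee. Wang and Gasser mention both deterministic and probabilistic concepts. In an open population the two have different power, and our lower bounds concern the deterministic kind used in their algorithm.

Our bounds also depend on all mistakes giving the same information. With a richer instance space, an agent may learn from which instance caused the mistake. The theorems therefore rule out guarantees that hold for all instance spaces, and do not assert failure on each particular one.

## 5. CONCLUSION AND FUTURE WORK

In a large open population with right/wrong feedback, neutral mistake-driven learning can have a steady state better than chance only when there are two concepts and the survival function is not convex. Without a steady state, every word in a vocabulary of seven or more still falls back repeatedly to within a constant factor of its chance share. Learning from three correct rounds is enough to maintain an existing convention under slow turnover.

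Several questions remain. We have not shown that the steady states of Theorem 3 are stable, or that the exponent $1/3$ is optimal. Theorems 4 and 5 concern recurring lapses, so they do not bound the time-averaged error, and neither covers $K=3$. It would also be useful to know what changes when a mistake reveals the partner's word.
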